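# Optimal Auctions for Capacitated Bidders without the No-Inflation Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

Malakhov and Vohra found the optimal auction for symmetric bidders with private marginal values and private capacities, assuming that capacities cannot be overstated and that a hazard rate condition holds. We remove these assumptions for independent bidders with finitely many types, under Bayesian incentive constraints. If capacities are integers no larger than $k$, there is an optimal auction that rations at most one bidder and departs from a greedy allocation for at most $2k$ bidders. It can be computed exactly in time $L^{O(k\log 2k)}$, where $L$ is the length of the input. Under the Exponential Time Hypothesis the exponent must be $\Omega(k)$, even to find the allocation at a single profile of identically distributed bidders. For unbounded $k$ that task is #P-hard.

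*JEL Classification:* C61, C70, D44

*Keywords:* Auctions, Private Capacities, Networks, Knapsack Problems

## 1 Introduction

Few optimal auction problems with several bidders and multi-dimensional types have been solved exactly. One of them is the problem of capacitated bidders, each of whom privately knows her value per unit and the number of units she can use. Malakhov and Vohra (2004, 2009) showed that the seller should rank the bidders by a conditional version of Myerson's (1981) virtual value and fill their capacities in that order. They assume that bidders are identically distributed, that virtual values increase in both coordinates of the type, and that no bidder can inflate her capacity. The 2004 paper also confines attention to monotone mechanisms. Iyengar and Kumar (2008) give a continuous analogue for procurement, again without inflation.

A seller can rarely check how many units a buyer is able to use, and allowing inflation changes the problem. A small bidder who poses as a large one values only the first few units she receives. Her incentives therefore depend on the distribution of the quantity awarded and not only on its mean. The exact methods of Alaei, Fu, Haghpanah, Hartline and Malekian (2012) and Che, Kim and Mierendorff (2013), which describe probabilities of service or expected quantities, no longer suffice.

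Exact results beyond the regular case have centered on a single buyer. Fiat, Goldner, Karlin and Koutsoupias (2016) solve the FedEx problem, whose constraints resemble those of the no-inflation model. Devanur, Haghpanah and Psomas (2017), the work closest to ours, allow inflation. They show that a price schedule is optimal for one buyer with decreasing marginal revenue. For many bidders, the sampling methods of Cai, Daskalakis and Weinberg (2012) and Bhalgat, Gollapudi and Munagala (2013) give solutions up to an error $\varepsilon$, in time polynomial in $1/\varepsilon$.

We solve the problem exactly with inflation allowed, for any number of bidders, any supply, and arbitrary independent distributions on finitely many types. Incentive and participation constraints are interim. Let $k$ bound the capacities, which are integers, and let $L$ be the length of the input.

1. Every type has an index such that every optimal auction is greedy in these indices, except for at most $2k$ bidders at each profile. Some optimal auction never rations more than one bidder (Theorem 1).
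2. An exactly optimal auction can be computed in time $L^{O(k\log 2k)}$. The time is $L^{O(k)}$ if the number of distinct capacities is bounded (Theorem 2).
3. Under the Exponential Time Hypothesis (ETH), finding the allocation of an optimal auction at one profile requires an exponent $\Omega(k)$. It is #P-hard when $k$ is unbounded. Both statements hold for identically distributed bidders with two possible capacities (Theorem 4).

The exponent is thus determined up to a factor $\log k$, and up to a constant factor when the number of capacities is fixed and at least two. The third result also explains why we give an algorithm for the indices rather than a formula. It differs from the hardness results of Gopalan, Nisan and Roughgarden (2015) for public projects, where expected revenue is hard to compute but the optimal auction is easy to run. Liu, Liu and Wang (2026) show that constructing an optimal dominant strategy auction for two goods is #P-hard, in a model whose Bayesian problem is polynomial.

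Several of our tools are borrowed. The flow duality is that of Cai, Devanur and Weinberg (2016), and the reduction from revenue to virtual surplus follows Cai, Daskalakis and Weinberg (2012). The bound $2k$ adapts a proximity argument of Eisenbrand and Weismantel (2020). Exchanging knapsack items by means of additive combinatorics is an idea found in Chen, Lian, Mao and Zhang (2024), Bringmann (2024) and Jin (2024). Jin also groups items by their rank within a weight class. Our main new steps are a shortlist of $O(k\log 2k)$ bidders whose distribution can be computed exactly, and an instance in which inflation forces the seller to compute a quantile of a sum.

Section 2 gives the model and an example. Section 3 derives the form of the optimal auction and recovers the result of Malakhov and Vohra. Section 4 computes the auction, Section 5 proves the lower bound, and Section 6 lists what remains open.

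## 2 Setup and Motivating Example

By the revelation principle we consider direct mechanisms. We use the following notation.

1. The seller has $Q$ identical indivisible units. There are $n$ risk neutral bidders with quasilinear utility.
2. Bidder $i$ has a finite set $T_i$ of types. A type $t=(v_t,d_t)$ consists of a marginal value $v_t\ge0$ and a capacity $d_t\in\{1,\dots,k\}$. It values $a$ units at $v(a|t)=v_t\min\{a,d_t\}$. The number of distinct capacities is $\kappa$.
3. Types are independent, and bidder $i$ has type $t$ with probability $f_i(t)>0$. Values and probabilities are rational. The input lists them in binary, bidder by bidder, and has length $L$.
4. An *allocation* at a profile $(t_1,\dots,t_n)$ is an integer vector $a$ with $0\le a_i\le d_{t_i}$ and $\sum_i a_i\le Q$. Bidder $i$ is *rationed* if $0<a_i<d_{t_i}$.
5. A deterministic rule assigns an allocation to each profile. An *allocation rule* is a lottery over deterministic rules.
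6. If bidder $i$ has type $t$ and reports $s$ while the others are truthful, her expected value is $V_i(s|t)$ and her expected payment is $P_i(s)$. The dummy report $0$ yields no units and no payment.

The bound $a_i\le d_{t_i}$ loses nothing. Withholding units above the reported capacity does not affect a truthful bidder and cannot help a dishonest one.

An *auction* is an allocation rule together with payments such that

$$V_i(t|t)-P_i(t)\ \ge\ V_i(s|t)-P_i(s)\qquad \forall i,\ t\in T_i,\ s\in T_i\cup\{0\}. \tag{IC}$$

The case $s=0$ is individual rationality. An auction is *optimal* if it maximizes $\sum_i\sum_t f_i(t)P_i(t)$. The *no-inflation assumption* deletes the constraints with $d_s>d_t$. We impose it only where we say so.

### 2.1 Motivating Example

There are two units and two bidders. Each bidder is small, with type $(3,1)$, or large, with type $(1,2)$, with equal probability.

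Without inflation the seller serves small bidders first and gives what remains to a large bidder, tossing a coin if both are large. A small bidder pays $3$ and a large bidder pays $1$ in expectation. The revenue is $4$, the entire surplus. However, a small bidder who could claim to be large would be served with probability $3/4$ and would gain $9/4-1>0$.

With inflation, the seller should again always serve small bidders. A large bidder should be served only when both bidders are large, in which case a coin decides who gets both units. The expected payments are $1/2$ for a large bidder and $11/4$ for a small one, and the revenue is $13/4$. We will see that every optimal auction leaves a unit unsold when a small bidder meets a large one.

## 3 Capacitated Bidders

### 3.1 A Formulation

For each bidder form a network with vertices $T_i\cup\{0\}$ and an arc $(t,s)$ for each constraint in (IC) with $s\ne t$. A *flow* $\lambda\ge0$ on these networks satisfies

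$$\sum_s\lambda_i(t,s)=f_i(t)+\sum_s\lambda_i(s,t)\qquad\forall i,\ t\in T_i .$$

It defines the *virtual valuations*

$$w_i(a|t)=v(a|t)-\frac1{f_i(t)}\sum_s\lambda_i(s,t)\,[v(a|s)-v(a|t)],\qquad a=0,\dots,d_t. \tag{1}$$

The *virtual surplus* of an allocation is $\sum_i w_i(a_i|t_i)$. Let $Z(\lambda)$ be the expectation of the maximum virtual surplus. Call a flow *optimal* if it minimizes $Z$. The following lemma is known (Cai, Devanur and Weinberg (2016)); we include the proof because we use its linear program later.

**Lemma 1** *The optimal revenue is $\min_\lambda Z(\lambda)$. An auction and a flow are both optimal if and only if the auction maximizes virtual surplus at every profile with probability one, and (IC) binds on every arc with positive flow.*

**Proof.** Multiply the slack of each constraint by the flow on its arc and add the result to the revenue. The payments cancel, leaving

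$$\sum_{i,t}f_i(t)P_i(t)+\sum_{i,t,s}\lambda_i(t,s)\big[V_i(t|t)-P_i(t)-V_i(s|t)+P_i(s)\big]=E\sum_i w_i(a_i|t_i). \tag{2}$$

The seller's problem is a feasible and bounded linear program in the payments and the probabilities of the deterministic rules. The payments are free variables, and their dual constraints say that $\lambda$ is a flow. By (2) the dual is

$$\min z\quad\text{s.t.}\quad \lambda\text{ is a flow},\qquad z\ge E\sum_i w_i(\rho_i|t_i)\ \text{ for every deterministic rule }\rho. \tag{D}$$

Linear programming duality gives the first claim, and (2) then gives the second. ■

In the example, send flow $1/2$ from the small type to the large type, and flow $1$ from the large type to $0$. The small type has virtual value $3$. The large type has virtual value $-1$ for one unit and $1$ for two. Lemma 1 now verifies the claims of Section 2.1 about the optimal auction with inflation.

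### 3.2 The Optimal Allocation

Define the *index* of a type by $\varphi_i(t)=w_i(d_t|t)/d_t$. When the profile is fixed we write $w_i(a)$, $\varphi_i$ and $d_i$. An allocation is *greedy* if it solves

$$\max\Big\{\sum_i\varphi_i a_i:\ a\text{ is an allocation}\Big\}. \tag{K}$$

A *priority rule* is given by an ordered list of some of the pairs (bidder, type). It fills the capacities of the listed bidders who are present, in order, until the supply runs out. Listing the pairs with positive index in decreasing order of index solves both (K) and its continuous relaxation, and rations at most one bidder.

**Lemma 2** *Fix a flow and a profile. Each $w_i$ is convex, and $w_i(a)\le\varphi_i a$ with equality at $a=0$ and $a=d_i$. Some maximizer of virtual surplus rations at most one bidder. Under the no-inflation assumption, $w_i(a)=\varphi_i a$ for all $a$.*

**Proof.** On $\{0,\dots,d_t\}$ the function $v(\cdot|t)$ is linear and every $v(\cdot|s)$ is concave. So (1) is convex and vanishes at $0$, and it lies below its chord. Without inflation, flow enters $t$ only from types with $d_s\ge d_t$, and then (1) is linear.

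Among the maximizers choose $x$ with $\sum_i x_i^2$ largest. If two bidders are rationed, one unit can be moved between them in either direction. By convexity both resulting allocations are maximizers. One of them has a larger sum of squares, a contradiction. ■

**Lemma 3** *Every maximizer $x$ of virtual surplus differs from some greedy allocation in at most $2k$ coordinates.*

**Proof.** Call a nonempty collection of nonzero integers in $[-k,k]$ a *block* if it sums to zero and no proper nonempty subcollection does. A block has at most $2k$ terms. To see this, order it by taking a positive term when the running sum is at most $0$, and a negative term otherwise. The running sums lie in $\{-k+1,\dots,k\}$, and by minimality the sums preceding the successive terms are distinct.

Let $g$ be a greedy allocation that rations at most one bidder. List the nonzero differences $x_i-g_i$. Append $|\sum_i(x_i-g_i)|$ terms, all $1$ or all $-1$, to make the total zero, and split the list into blocks. Discard the block that contains the rationed bidder of $g$, if there is such a block. Let $I$ be the set of bidders in the remaining blocks.

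The sum $\sum_{i\in I}(x_i-g_i)$ lies between $0$ and $\sum_i(x_i-g_i)$. Hence exchanging the coordinates of $x$ and $g$ on $I$ produces two feasible allocations. Therefore

$$\sum_{I}w_i(x_i)\ \ge\ \sum_I w_i(g_i)\ =\ \sum_I\varphi_ig_i\ \ge\ \sum_I\varphi_ix_i\ \ge\ \sum_I w_i(x_i).$$

The four steps use, in turn, the optimality of $x$, the fact that $g$ rations nobody in $I$, the optimality of $g$, and Lemma 2. Equality holds throughout. So the allocation equal to $x$ on $I$ and to $g$ elsewhere is greedy. It differs from $x$ only on the discarded block. ■

These lemmas give the form of the solution.

**Theorem 1** *Let the indices come from an optimal flow.*

*(a) At every profile, every allocation chosen by an optimal auction maximizes virtual surplus and agrees with a greedy allocation for all but at most $2k$ bidders.*

*(b) Some optimal auction never rations more than one bidder.*

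*(c) Under the no-inflation assumption, some optimal auction is a lottery over priority rules.*

**Proof.** Part (a) follows from Lemmas 1 and 3. By Lemma 2, the feasible set of (D) is unchanged if we retain only the rules that never ration two bidders. By duality, the seller's problem restricted to these rules has the same value. This proves (b). The same argument with priority rules proves (c). ■

### 3.3 The Malakhov–Vohra Case

Suppose that inflation is impossible and that the types are all the pairs in $\{1,\dots,r\}\times\{1,\dots,k\}$. Take the flow that uses only the arcs from $(v,d)$ to $(v-1,d)$ and from $(1,d)$ to $0$. It gives

$$\varphi_i(v,d)=v-\frac{\sum_{v'>v}f_i(v',d)}{f_i(v,d)}.$$

The hazard rate condition says that this is nondecreasing in $v$ and $d$. In that case the greedy priority rule, with ties broken by the bidders' labels, yields expected quantities $A_i(v,d)$ that are nondecreasing in $v$ and $d$.

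Choose payments that leave the rent $U_i(v,d)=\sum_{v'<v}A_i(v',d)$. The constraints between types of equal capacity hold, and those carrying flow bind. Reporting a capacity $d'<d$ yields at most $U_i(v,d')\le U_i(v,d)$. By Lemma 1 the auction is optimal among all auctions, monotone or not.

## 4 Computing the Optimal Auction

Program (D) has few variables. To solve it we must compute, for a given flow, the distribution of the quantity that each type receives when virtual surplus is maximized. This is a sum over exponentially many profiles. Lemma 3 alone does not evaluate it, because the identity of the $2k$ exceptions depends on the other bidders as well. We construct a small set of bidders that contains the exceptions, and from which the others can be excluded one at a time.

### 4.1 Breaking Ties

Fix a rational flow, and let $M$ be a common denominator of all the numbers $w_i(a|t)$ and $\varphi_i(t)$. Add $a\,(k+1)^{i-n-1}/M$ to $w_i(a|t)$. The total added to a virtual surplus lies in $[0,1/M)$, and its expansion in base $k+1$, after multiplication by $M$, determines the allocation.

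At each profile there is now a unique maximizer $x$, and it also maximizes the original virtual surplus. The perturbed indices are nonzero and differ across bidders, so the greedy allocation $g$ is unique as well. We use the perturbed functions in Sections 4.2 and 4.3. They are convex, so the proofs of Lemmas 2 and 3 apply. Thus $x$ rations at most one bidder, and

$$D=\{i:x_i\ne g_i\}\quad\text{satisfies}\quad |D|\le 2k .$$

### 4.2 The Shortlist

If all bidders with positive index can be served in full, then $x=g$ by Lemma 2. Otherwise, let the *marginal bidder* $\beta$ be the one with the highest index among those whom $g$ does not serve in full. The remaining bidders form two *sides*. Those with $\varphi_i>\varphi_\beta$ have $g_i=d_i$, and those with $\varphi_i<\varphi_\beta$ have $g_i=0$.

For each power of two $u\le k$, including $u=1$, the bidders on one side with capacities in $[u,2u)$ form a *band*. The shortlist is built in two stages.

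**Stage 1.** Scan each band in increasing order of $|\varphi_i-\varphi_\beta|$. Keep its first $6k$ bidders, the *head*. The later bidders form the *tail*, and the tail bidders of one capacity form a *queue*. A tail bidder who would be the $r$-th kept member of her queue is kept if and only if both of the following hold.

- $r\le4u$.
- For each power of two $\mu$ with $2\le\mu<r/2$, her queue was among the first $12u/\mu$ queues of the band to reach $\mu$ kept members.

**Stage 2.** For each nonzero integer $\Delta\in[-k,k]$, consider the bidders $j\ne\beta$ who were not kept in Stage 1 and satisfy $0\le g_j+\Delta\le d_j$. If there are any, select the one with the largest $w_j(g_j+\Delta)-w_j(g_j)$, breaking ties by label. A bidder may be selected for several values of $\Delta$.

The *shortlist* consists of the bidders kept in Stage 1 or selected in Stage 2.

**Lemma 4** *The shortlist has $O(k\min\{\kappa,\log 2k\})$ members.*

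**Proof.** Stage 2 contributes at most $2k$. On each side there are at most $\min\{\kappa,1+\log_2k\}$ nonempty bands, which bounds the contribution of the heads. Each queue contributes at most $4k$, so the tails contribute $O(\kappa k)$.

For the other bound on the tails, fix a band. It has at most $u$ queues, so those with at most four kept members contribute at most $4u$. Any other queue has a number of kept members in $(2\mu,4\mu]$ for some power of two $\mu$ with $2\le\mu\le u$. For each $\mu$ there are at most $12u/\mu$ such queues. The tail therefore contributes at most $4u+48u\log_2u$. Summing over $u$ gives $O(k\log2k)$. ■

We need a theorem of Shepherdson (1947); see also Hamidoune (2007).

> Given $j\ge1$ distinct nonzero residues modulo $d$, there is a nonempty sequence of at most $\lceil d/j\rceil$ of them, with repetitions allowed, whose sum is divisible by $d$.

**Lemma 5** *Every member of $D\setminus\{\beta\}$ is on the shortlist.*

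**Proof.** Call $i\in D\setminus\{\beta\}$ a *flip* if $x_i\in\{0,d_i\}$. At most one member of $D\setminus\{\beta\}$ is not a flip. We use the following exchange property.

(E) *No band contains nonempty sets $A$ and $B$ of equal total capacity such that $A$ is disjoint from $D$, $B$ consists of flips, and all of $A$ precedes all of $B$ in the scan.*

Indeed, suppose such sets exist. Below $\beta$, the allocation $x$ serves $B$ and not $A$, although $A$ has the higher indices. Above $\beta$, it serves $A$ and not $B$, although $B$ has the higher indices. In both cases, serving the other set uses the same supply and raises virtual surplus.

*Step 1: a tail contains at most $4u$ members of $D$.* Otherwise it contains $4u$ flips. The head is then full, so it contains at least $4k\ge4u$ bidders outside $D$. Start at $0$ and take $4u$ steps. When the running sum is at most $0$, add the capacity of an unused head bidder outside $D$. Otherwise subtract the capacity of an unused flip in the tail. All running sums lie strictly between $-2u$ and $2u$, so two of them coincide. The steps between these two contradict (E).

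*Step 2: every flip is kept in Stage 1.* Suppose a flip of capacity $d$ is rejected. By (E) applied to singletons, all earlier members of her queue belong to $D$. Let the first rejected member of this queue be its $r$-th member. The first $r$ members lie in $D$, so $r\le4u$ by Step 1.

The rejection is therefore due to a power of two $\mu$ with $2\le\mu<r/2$, and in particular $\mu\le u$. Some $12u/\mu$ other queues reached $\mu$ kept members before this queue did. By Step 1, at most $8u/\mu$ of them contain $\mu/2$ or more members of $D$. So there are $4u/\mu$ queues, each of which has at least $\mu/2$ bidders outside $D$ among its first $\mu$ kept members.

The capacities of these queues differ from each other, and from $d$, by less than $u\le d$. They are thus distinct and nonzero modulo $d$. By Shepherdson's theorem, some nonempty sequence of at most $\lceil d\mu/(4u)\rceil\le\mu/2$ of them has sum $hd$ for an integer $h$. Since $hd<2u\cdot\mu/2\le d\mu$, we have $1\le h<\mu$.

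Realize this sequence by a set $A$ of distinct bidders outside $D$, chosen among the first $\mu$ kept members of their queues. Members $\mu+1,\dots,r$ of the queue of capacity $d$ come after all of $A$. There are at least $\mu+1$ of them, all in $D$, so at least $\mu$ are flips. Taking $h$ of these as $B$ contradicts (E).

*Step 3: the rationed bidder.* Suppose $i\ne\beta$ is rationed by $x$ and is not on the shortlist. Put $\Delta=x_i-g_i$, and let $j\ne i$ be the bidder selected for $\Delta$ in Stage 2. She is not rationed, and by Step 2 she is not a flip. So $x_j=g_j$. Giving $g_i$ to $i$ and $g_j+\Delta$ to $j$ uses the same supply and does not lower virtual surplus. This contradicts the uniqueness of $x$. ■

### 4.3 Interim Allocations

**Lemma 6** *The probabilities $\Pr[t_i=t,\ x_i=a]$ can be computed exactly in time $L^{O(k\min\{\kappa,\log2k\})}$ times a polynomial in the encoding length of the flow.*

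**Proof.** Once $\beta$ and her type are fixed, the side of a bidder $j$, and hence $g_j$, depends only on $t_j$. The two stages can then be run on any set $J$ of other bidders with given types. We claim that, for $K\subseteq J$,

$$\text{the run on }J\text{ returns }K\iff\text{the runs on }K\text{ and on each }K\cup\{j\},\ j\in J\setminus K,\text{ return }K. \tag{3}$$

A decision in Stage 1 depends only on the bidder at hand and the bidders kept earlier. So deleting a bidder who is not returned changes neither stage. This proves the forward implication.

For the converse, the same observation shows that each run on $K\cup\{j\}$ makes the same choices as the run on $K$. By induction along the scan, Stage 1 on $J$ rejects every $j\notin K$ and keeps the same members of $K$. In Stage 2, every such $j$ loses each comparison she enters to the bidder selected from $K$. This proves (3).

A *record* specifies a bidder $\beta$, a set $K\not\ni\beta$ within the size bound of Lemma 4, and the types of these bidders, such that $\varphi_\beta>0$ and the run on $K$ returns $K$. There are $L^{O(k\min\{\kappa,\log2k\})}$ records. Fix one. For each outside bidder $j\notin K\cup\{\beta\}$, let $T_j'$ be the set of her types for which the run on $K\cup\{j\}$ returns $K$.

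Consider a profile that agrees with the types in the record, and let $s$ be the sum of $g_j$ over the outside bidders. By (3), it has marginal bidder $\beta$ and shortlist $K$ exactly when $t_j\in T_j'$ for every outside bidder and

$$Q-d_\beta<s+\sum_{i\in K}g_i\le Q. \tag{4}$$

By Lemma 5, the outside bidders then receive $g_j$. The bidders in $K\cup\{\beta\}$ receive their unique best allocation of at most $Q-s$ units, which the usual knapsack recursion finds.

By independence, the probability of these profiles with a given $s$ satisfying (4) is the probability of the types in the record times the coefficient of $z^s$ in

$$\prod_{j\notin K\cup\{\beta\}}\ \sum_{t\in T_j'}f_j(t)\,z^{g_j(t)} .$$

This polynomial has degree at most $nk$. To fix the type of one outside bidder as well, retain only that type's term in her factor. Summing over records and over $s$ counts each profile that has a marginal bidder exactly once.

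The remaining profiles are those at which the capacities of the bidders with positive index total at most $Q$. At these profiles exactly those bidders are served, in full. The same product handles them, taken over all bidders and types, with exponent $d_t$ for a positive index and $0$ otherwise. ■

### 4.4 The Algorithm

We use the following form of the ellipsoid method (Grötschel, Lovász and Schrijver (1988), Theorem 6.4.9 and Lemma 6.5.15). Suppose a linear program has a finite optimum, polynomially many variables, and constraints of polynomial encoding length given by a separation oracle. Then it can be solved with polynomially many oracle calls, on points of polynomial encoding length. One also obtains an optimal dual solution supported on constraints returned by the oracle.

**Theorem 2** *For independent bidders with finitely many types and $\kappa$ distinct capacities, all at most $k$, an exactly optimal auction can be computed deterministically in time*

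$$L^{O(k\min\{\kappa,\ \log 2k\})}.$$

*It is a lottery over polynomially many deterministic rules. Each rule rations at most one bidder and can be evaluated in time polynomial in $L$ and $k$.*

**Proof.** Apply the ellipsoid method to (D). By (1), the coefficients of the constraint for a rule $\rho$ are determined by the probabilities $\Pr[t_i=t,\ \rho_i=a]$. The product of the input denominators is a common denominator for these probabilities. So the constraints have polynomial encoding length.

Given $(\lambda,z)$, the oracle first checks that $\lambda$ is a flow. If it is, the oracle forms the rule $x$ of Section 4.1 and computes its constraint by Lemma 6. Since $x$ maximizes virtual surplus, either this constraint is violated or all constraints hold.

The flow constraints and the polynomially many returned rules give a program with the same value as (D). Its dual is the seller's problem restricted to those rules, which is an explicit linear program of polynomial size. Solving it gives the lottery and the payments. Each rule is stored as the flow that produced it and is evaluated by the knapsack recursion. ■

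When $k$ is large, priority rules remain useful. Part (a) below carries the method of Alaei et al. (2012) over to capacities. Part (b) shows that the greedy form is nearly optimal under inflation if each bidder is small relative to the supply.

**Theorem 3** *In time polynomial in $L$ and $k$ one can compute:*

*(a) an optimal auction under the no-inflation assumption;*

*(b) with inflation allowed and $k\le Q$, an auction that earns at least $1-(k-1)/Q$ times the optimal revenue and is a lottery over priority rules, each followed by a rounding of the rationed bidder's quantity.*

**Proof.** (a) By Lemma 2 the oracle may return a priority rule. The total capacity ahead of a given type is a sum of independent variables with values in $\{0,\dots,k\}$. Its distribution is found by convolution, and this replaces Lemma 6.

(b) Put $Q'=Q-k+1$. Run a priority rule with supply $Q'$. If a bidder of capacity $d$ is rationed to $a$ units, give her $d$ units with probability $a/d$ and nothing otherwise. This adds at most $k-1$ units, so it is feasible.

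Under any flow, the expected virtual surplus of such a rule is $E\sum_i\varphi_ia_i$, where $a$ is the allocation before rounding. As in Lemma 1, the best revenue from lotteries over these rules is the minimum, over flows, of the expected value of (K) with supply $Q'$. Scaling a solution of the continuous relaxation shows that this value is at least $Q'/Q$ times the value with supply $Q$. By Lemma 2 the expectation of the latter is at least $Z(\lambda)$. The best lottery is computed as in (a). ■

## 5 A Lower Bound

We now show that the dependence on $k$ in Theorem 2 is unavoidable, even for a seller who needs only one outcome. We adopt the outcome selection problem that Weinberg and Zhou (2022) study in a communication model. Given an instance and a profile, the task is to output an allocation that some optimal auction chooses at that profile with positive probability.

### 5.1 An Auction That Computes a Quantile

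In the following instance one type is tempted both by a lower value and by a larger capacity. At the optimum the two temptations are equal. This fixes the probability with which a large bidder wins, and her virtual value must adjust to produce that probability.

**Lemma 7** *Let $k\ge6$ and let $q\in(0,1]$ be rational. Let $Y$ take the integer values $0=y_1<\dots<y_m$ with given positive rational probabilities, where $\Pr[Y=0]\ge1/2$. Let $S$ be the sum of $k$ independent copies of $Y$.*

*In time polynomial in $k$ and the length of these data, one can construct an instance with $Q=k$ and $k+1$ identically distributed bidders. It has one large type of capacity $k$, and its other types have capacity $1$ and include ordinary types $1,\dots,m$. At a profile with one large bidder and $k$ ordinary bidders whose numbers $y_j$ sum to $s$, every optimal auction gives the large bidder*

- *all $k$ units if $\Pr[S\le s]\le q$;*
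- *nothing if $\Pr[S<s]\ge q$.*

**Proof.** *The probabilities.* Put $\varepsilon=q/(2k4^k)$ and $G=1/2-\varepsilon$. The large type $B$ and a *low* type $\ell$ each have probability $\varepsilon$. Ordinary type $j$ has probability $G\Pr[Y=y_j]$. A *top* type $m+1$ has probability $G$.

Draw $k$ rivals from this distribution, and let $n_B$ and $n_\ell$ count the large and the low ones. Define

$$p_B=qG^k+E\left[\frac{\mathbf 1\{\text{no rival is top and not all are ordinary}\}}{1+n_B}\right],$$

$$p_\ell=\Pr[n_B\ge1\text{ and some rival is top}]+E\left[\mathbf 1\{n_B=0\}\,\frac{n_\ell}{1+n_\ell}\right].$$

Each is a sum of $O(k^3)$ multinomial terms. Since $G\ge1/4$ and $k\ge6$,

$$\varepsilon/4\le\varepsilon G\le p_\ell\le2k\varepsilon\le qG^k\le p_B\le(1/2+\varepsilon)^k\le1/32 .$$

Hence $\gamma=p_B/p_\ell$ satisfies $1\le\gamma\le1/(8\varepsilon)$.

*The values.* Put

$$R=ky_m+1,\qquad W=3\gamma R,\qquad H=kW+2R .$$

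Let $\xi_j=W+y_j$ for $j\le m$, and let $\xi_{m+1}=4kH$. For $1\le j\le m+1$, let the value $v_j$ be the average of $\xi_j,\dots,\xi_{m+1}$, weighted by the probabilities of these types. Then $2kH\le v_1<\dots<v_{m+1}$. Finally put

$$\delta=\varepsilon\,(v_1-H+v_1/\gamma),\qquad v_\ell=v_1-\gamma\delta,\qquad v_B=(v_1-\delta)/k .$$

We have $0<\delta\le2\varepsilon v_1$, so $\delta\le\gamma\delta\le v_1/4$. It follows that

$$H<v_B<v_\ell\le kv_B<v_1. \tag{5}$$

This completes the instance.

*The flow.* Take any $\tau\in[0,R]$ with

$$\Pr[S<\tau]\le q\le\Pr[S\le\tau]. \tag{6}$$

The instance does not depend on $\tau$. Put

$$\theta=kW+\tau,\qquad \xi_\ell=\gamma(H-\theta),\qquad b=\frac{\varepsilon(v_1-\theta)}{\delta}.$$

Then $\theta<H$ and $0<\xi_\ell\le2\gamma R<W$. The definition of $\delta$ gives $1-b=\varepsilon(v_1-\xi_\ell)/(\gamma\delta)$. Both $v_1-\theta$ and $v_1-\xi_\ell$ exceed $v_1/2$, so $b\ge\varepsilon$ and $1-b\ge\varepsilon$.

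For $j\ge2$, send the total probability of types $j,\dots,m+1$ along the arc $(j,j-1)$. Send $b-\varepsilon$ along $(1,B)$ and $1-b-\varepsilon$ along $(1,\ell)$. Send $b$ along $(B,0)$ and $1-b$ along $(\ell,0)$. This is a flow. By (1), one unit has virtual value $\xi_j$ for type $j$, and virtual value $v_1-(1-b)\gamma\delta/\varepsilon=\xi_\ell$ for type $\ell$. For the large type,

$$w(a|B)=\frac{b\,v_Ba-(b-\varepsilon)v_1}{\varepsilon}=\theta-(k-a)\frac{b\,v_B}{\varepsilon},\qquad1\le a\le k .$$

This equals $\theta$ at $a=k$. By (5) it is negative for $1\le a<k$.

*The allocation rule.* Call the bidders of capacity $1$ small. The following rule maximizes virtual surplus. If there is no large bidder, serve everyone except one bidder of lowest virtual value, chosen uniformly. Otherwise compare $\theta$ with the total virtual value of the small bidders. If $\theta$ is larger, give all units to a uniformly chosen large bidder. If it is smaller, serve all the small bidders.

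In this comparison the small bidders win whenever one of them is top. If none is top, and there is a low bidder or a second large bidder, their total is at most

$$(k-1)(W+y_m)+2\gamma R<kW\le\theta,$$

so they lose. The remaining case is one large bidder against $k$ ordinary ones, where $\tau$ is compared with $S$. By (6) we can break a tie with a coin so that the large bidder wins this case with probability exactly $q$.

Thus type $B$ wins with probability $p_B$, and type $\ell$ is served with probability $p_\ell$. Let $p_j$ be the probability that type $j$ is served. It is nondecreasing in $j$. Type $1$ is served with probability at least $1/2$ when her first rival has type $1$ and no rival is large. So $p_1\ge\frac12\cdot\frac G2(1-k\varepsilon)>1/32$, and

$$p_\ell\le p_B\le p_1\le\dots\le p_{m+1}. \tag{7}$$

*The payments.* Set

$$P_\ell=v_\ell p_\ell,\quad P_B=kv_Bp_B,\quad P_1=v_1p_1-\delta p_B,\quad P_j=P_{j-1}+v_j(p_j-p_{j-1})\ \ (j\ge2).$$

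Type $1$ obtains $\delta p_B=\gamma\delta p_\ell$ from each of the reports $1$, $B$ and $\ell$. So every arc with positive flow binds. We check the other constraints.

- By (7) and the recursion for $P_j$, type $j\ge1$ weakly prefers the truth to each of the reports $1,\dots,m+1$. Since $v_j\ge v_1$, by (7) she also weakly prefers report $1$ to $B$, $\ell$ and $0$.
- Type $\ell$ obtains $0$ from the truth and $(v_\ell-kv_B)p_B\le0$ from report $B$. Since $v_\ell<v_1$, she weakly prefers the truth to report $1$, and report $1$ to every higher report.
- Type $B$ obtains $0$ from the truth. Since $v_B<v_\ell$, any other report gives her no more than it gives type $\ell$, hence at most $0$.

By Lemma 1 the auction and the flow are optimal. So *every* optimal auction maximizes virtual surplus for this flow. At the profile in the statement, the large bidder therefore receives everything if $\tau>s$ and nothing if $\tau<s$.

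If $\Pr[S\le s]\le q$, take the largest $\tau\in[0,R]$ with $\Pr[S<\tau]\le q$. It satisfies (6) and is at least $s+1$. If $\Pr[S<s]\ge q$, take the smallest $\tau\ge0$ with $\Pr[S\le\tau]\ge q$. It satisfies (6) and is at most $s-1$. ■

### 5.2 The Reduction

We use two standard facts. Counting the solutions of SUBSET SUM is #P-hard. Under ETH there is an $\alpha>0$ such that SUBSET SUM with $p$ numbers of $O(p)$ bits cannot be decided in time $O(2^{\alpha p})$. The second fact follows from the sparsification lemma of Impagliazzo, Paturi and Zane (2001) and the textbook reduction from 3-SAT.

**Theorem 4** *Consider outcome selection with inflation allowed, supply $Q=k$, and $k+1$ identically distributed bidders with capacities in $\{1,k\}$.*

*(a) If $k$ is part of the input, the problem is #P-hard under Turing reductions.*

*(b) Under ETH there are constants $c>0$ and $k_0$ such that, for every fixed $k\ge k_0$, the problem cannot be solved in time $O(L^{ck})$.*

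**Proof.** Given positive integers $\sigma_1,\dots,\sigma_p$ and an integer $\sigma\ge0$, let $C$ be the number of subsets with sum at most $\sigma$. Two such counts give the number of solutions of a SUBSET SUM instance. We compute $C$ by outcome selection.

Form the $p+1$ items $2\sigma_1,\dots,2\sigma_p,\,2\sigma+1$. Exactly $C$ subsets of them have sum below $2\sigma+1$. Exactly one, the last item alone, has sum equal to $2\sigma+1$. Split the items into $k\ge6$ groups, possibly empty, each of size at most $\lceil(p+1)/k\rceil$. Let $N$ be one more than $k$ times the sum of all items.

With probability $1/2$ let $Y=0$. Otherwise choose a group $j\in\{1,\dots,k\}$ uniformly, choose a subset of that group uniformly, and let $Y$ be $N(k+1)^j$ plus the sum of the subset. If $c_j$ of the $k$ draws come from group $j$, then $S$ equals $N\sum_jc_j(k+1)^j$ plus a remainder smaller than $N$. Put

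$$s=N\sum_{j=1}^k(k+1)^j+2\sigma+1 .$$

We know $k$ values of $Y$ that sum to $s$: take the last item alone in its group and the empty set in the other groups. Since every $c_j\le k$, comparison in base $k+1$ gives

$$\Pr[S<s]=\pi_0+\pi_1C,\qquad\Pr[S\le s]=\pi_0+\pi_1(C+1),$$

where

$$\pi_0=\sum_{r=1}^k\Pr[c_r=0\text{ and }c_j=1\text{ for all }j>r]>0,\qquad\pi_1=\frac{k!}{(2k)^k\,2^{p+1}} .$$

Each term of $\pi_0$ is a multinomial probability, so $\pi_0$ is computable in polynomial time.

For an integer $z\in[0,2^p]$, apply Lemma 7 with $q=\pi_0+\pi_1z\in(0,1]$. At the known profile the large bidder receives everything if $z\ge C+1$, and nothing if $z\le C$. Binary search finds $C$ with $O(p)$ calls to outcome selection.

For (a), take $k=\max\{6,p+1\}$. Then $Y$ has $O(p)$ values and the reduction is polynomial.

For (b), fix $k$ and suppose the numbers have $O(p)$ bits. The instances have length $L\le2^{p/k}p^{O(1)}$ and are built in time $2^{O(p/k)}p^{O(1)}$, with an absolute constant in the exponent $O(p/k)$. An algorithm with running time $O(L^{ck})$ would thus decide SUBSET SUM in time $2^{cp}+2^{O(p/k)}$ times a polynomial in $p$. For $c=\alpha/2$ and $k$ large this contradicts ETH. ■

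By Theorem 3(a), the same instances are solved in polynomial time when inflation is impossible. The hardness therefore comes from the constraints that the no-inflation assumption deletes.

## 6 Conclusion

For independent capacitated bidders with finitely many types, the greedy auction of Malakhov and Vohra extends to arbitrary distributions and unverifiable capacities in a modified form. The indices come from an optimal flow, and the greedy allocation is corrected for at most $2k$ bidders, of whom at most one need be rationed. The auction can be computed exactly in time $L^{O(k\log2k)}$. Under ETH the best exponent is $\Theta(k)$ when the number of capacities is fixed and at least two.

We do not know whether the factor $\log k$ is needed when there are many capacities. Our results also leave open the optimal auction in dominant strategies and the case of continuous types.

## References

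[1] Alaei, S., Fu, H., Haghpanah, N., Hartline, J. and Malekian, A. (2012), 'Bayesian Optimal Auctions via Multi- to Single-agent Reduction,' *Proceedings of EC*; arXiv:1203.5099.

[2] Bhalgat, A., Gollapudi, S. and Munagala, K. (2013), 'Optimal Auctions via the Multiplicative Weight Method,' *Proceedings of EC*; arXiv:1211.1699.

[3] Bringmann, K. (2024), 'Knapsack with Small Items in Near-Quadratic Time,' *Proceedings of STOC*; arXiv:2308.03075.

[4] Cai, Y., Daskalakis, C. and Weinberg, S. M. (2012), 'Optimal Multi-Dimensional Mechanism Design: Reducing Revenue to Welfare Maximization,' *Proceedings of FOCS*.

[5] Cai, Y., Devanur, N. R. and Weinberg, S. M. (2016), 'A Duality-Based Unified Approach to Bayesian Mechanism Design,' *Proceedings of STOC*; arXiv:1812.01577.

[6] Che, Y.-K., Kim, J. and Mierendorff, K. (2013), 'Generalized Reduced-Form Auctions: A Network-Flow Approach,' *Econometrica*, 81: 2487–2520.

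[7] Chen, L., Lian, J., Mao, Y. and Zhang, G. (2024), 'Faster Algorithms for Bounded Knapsack and Bounded Subset Sum via Fine-Grained Proximity Results,' *Proceedings of SODA*; arXiv:2307.12582.

[8] Devanur, N. R., Haghpanah, N. and Psomas, C.-A. (2017), 'Optimal Multi-Unit Mechanisms with Private Demands,' *Proceedings of EC*; arXiv:1704.05027.

[9] Eisenbrand, F. and Weismantel, R. (2020), 'Proximity Results and Faster Algorithms for Integer Programming Using the Steinitz Lemma,' *ACM Transactions on Algorithms*, 16(1).

[10] Fiat, A., Goldner, K., Karlin, A. R. and Koutsoupias, E. (2016), 'The FedEx Problem,' *Proceedings of EC*.

[11] Gopalan, P., Nisan, N. and Roughgarden, T. (2015), 'Public Projects, Boolean Functions, and the Borders of Border's Theorem,' *Proceedings of EC*; arXiv:1504.07687.

[12] Grötschel, M., Lovász, L. and Schrijver, A. (1988), *Geometric Algorithms and Combinatorial Optimization*, Berlin: Springer.

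[13] Hamidoune, Y. O. (2007), 'On Iterated Image Size for Point-Symmetric Relations,' arXiv:0704.0459.

[14] Impagliazzo, R., Paturi, R. and Zane, F. (2001), 'Which Problems Have Strongly Exponential Complexity?,' *Journal of Computer and System Sciences*, 63: 512–530.

[15] Iyengar, G. and Kumar, A. (2008), 'Optimal Procurement Mechanisms for Divisible Goods with Capacitated Suppliers,' *Review of Economic Design*, 12: 129–154.

[16] Jin, C. (2024), '0-1 Knapsack in Nearly Quadratic Time,' *Proceedings of STOC*; arXiv:2308.04093.

[17] Liu, B., Liu, Z. and Wang, Z. (2026), 'Optimal Multi-Item Auctions with I.I.D. Values,' arXiv:2610.11051.

[18] Malakhov, A. and Vohra, R. V. (2004), 'Single and Multi-Dimensional Optimal Auctions - A Network Approach,' *working paper*, Northwestern University.

[19] Malakhov, A. and Vohra, R. V. (2009), 'An Optimal Auction for Capacity Constrained Bidders: A Network Perspective,' *Economic Theory*, 39: 113–128.

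[20] Myerson, R. (1981), 'Optimal Auction Design,' *Mathematics of Operations Research*, 6: 58–73.

[21] Shepherdson, J. C. (1947), 'On the Addition of Elements of a Sequence,' *Journal of the London Mathematical Society*, 22: 85–88.

[22] Weinberg, S. M. and Zhou, Z. (2022), 'Optimal Multi-Dimensional Mechanisms are not Locally-Implementable,' *Proceedings of EC*; arXiv:2011.09688.
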